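\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,url}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bt}{\boxtimes}
\newcommand{\oh}{{\otimes h}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\hrank}{hrank}
\DeclareMathOperator{\hbrank}{hbrank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Typical and Generic Hermitian Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

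\begin{abstract}
Nie and Yang asked whether a space of Hermitian tensors has only one typical
Hermitian rank, and for the value of the largest one, which they call the generic
Hermitian rank. We prove that the typical Hermitian ranks of $\C^{[2,n]}$ are
exactly $2n,2n+1,\ldots,2\lfloor 3n/2\rfloor$, and that those of $\C^{[3,3]}$ are
exactly $9,\ldots,14$. For fixed $n_1,\ldots,n_m\ge2$ with product $N$, we prove
that the generic Hermitian rank of $\C^{[n_1,\ldots,n_m,n]}$ is
$\max\{2N-1,N^2/2\}\,n+O(1)$, while the smallest typical Hermitian rank is
$N^2n/2+O(1)$. So the number of typical ranks grows linearly in $n$ for $N=2,3$,
and stays bounded for each $N\ge4$. The lower bounds for $N=2,3$ use the inertia
of partially transposed flattenings. The upper bounds come from constructions
with Hermitian matrix pencils.
\end{abstract}

\maketitle

\section{Introduction}

A complex tensor $\mathcal H$ of dimension $(n_1,\ldots,n_m,n_1,\ldots,n_m)$ is
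{\it Hermitian} if exchanging its first $m$ labels with its last $m$ labels
conjugates every entry \cite{Ni19}. Such tensors form a real vector space
$\C^{[n_1,\ldots,n_m]}$. It is spanned by the products
\[
[u^1,\ldots,u^m]_\oh:=u^1\otimes\cdots\otimes u^m\otimes
\overline{u^1}\otimes\cdots\otimes\overline{u^m},\qquad u^k\in\C^{n_k}.
\]
The {\it Hermitian rank} $\hrank(\mathcal H)$ is the least length $r$ of a
decomposition
\begin{equation}\label{eq:HD}
\mathcal H={\sum}_{i=1}^r\lambda_i[u_i^1,\ldots,u_i^m]_\oh,\qquad\lambda_i\in\R .
\end{equation}
In quantum physics, \eqref{eq:HD} expresses a state or an observable as a signed
mixture of pure product states \cite{STV98}.

Let $\cY_r$ be the set of tensors of Hermitian rank at most $r$. The
{\it Hermitian border rank} $\hbrank(\mathcal H)$ is the least $r$ such that
$\mathcal H$ lies in the Euclidean closure $\cl(\cY_r)$. An integer $r$ is a
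{\it typical} Hermitian rank if the tensors of Hermitian rank $r$ have positive
measure. We write $r_0$ for the smallest typical rank. Following Nie and Yang
\cite[\S2.3]{NY20}, the {\it generic} Hermitian rank $r_g$ is the least $r$ for
which $\cY_r$ is dense. It is the largest typical rank, and also the largest
border rank. The {\it expected} Hermitian rank is the lower bound for $r_0$ given
by counting parameters. Problem~7.1 of \cite{NY20} asks for the value of $r_g$,
whether it equals the expected rank, whether the typical rank is unique, and for
the range of typical ranks if it is not.

General results on real varieties give some information. Blekherman and Teitler
\cite{BT15} show that $r_0$ is the generic rank over $\C$ and that $r_g\le2r_0$.
Bernardi, Blekherman and Ottaviani \cite{BBO18} show that typical ranks are
consecutive. For generic ranks over $\C$, we refer to
\cite{AOP09,BC23,Fri12,Str83}. For ordinary $n\times n\times n$ tensors,
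Buczy\'nski and Micha\l ek \cite{BM26} recently proved that the maximum rank is
asymptotic to the maximum border rank. For binary forms, on the other hand, the
real typical ranks spread over a factor close to $2$ \cite{Ble15}. In the
Hermitian setting, Sanpera, Tarrach and Vidal \cite{STV98} decomposed every
two-qubit density matrix with at most five terms. We know of no earlier
determination of $r_g$ for a space with two or more modes of dimension at least $2$.

\medskip\noindent
{\bf Contributions}\,
We consider $\C^{[n_1,\ldots,n_m,n]}$, where $m\ge1$ and all dimensions are at
least $2$. Put
\[
N:=n_1\cdots n_m,\qquad \Delta:=(n_1-1)+\cdots+(n_m-1).
\]
For fixed $n_1,\ldots,n_m$ and $n\to\infty$, we prove that
\begin{equation}\label{eq:main}
r_0=\frac{N^2}{2}\,n+O(1),\qquad
r_g=\max\Big\{2N-1,\frac{N^2}{2}\Big\}\,n+O(1).
\end{equation}
The constructions behind the upper bounds are developed in Section~\ref{sc:tools}.

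The flattening bound of \cite[Lemma~4.1]{NY20} can be strengthened by counting
positive and negative terms with two different flattenings. This gives open sets
on which the Hermitian rank is far above the expected rank; see
Section~\ref{sc:lower}.

The typical ranks of $\C^{[2,n]}$ are exactly the integers from $2n$ to
$2\lfloor3n/2\rfloor$, and every tensor in this space has Hermitian rank at most
$3n$. For $\C^{[3,n]}$ we get $5n-2\le r_g\le2\lfloor5n/2\rfloor$, with the exact
value $r_g=5n-1$ when $n+1$ is an even square. These results are in
Section~\ref{sc:23}.

No other format has such a linear gap. If $N\ge4$, all typical ranks lie strictly
between $N^2(2n-2\Delta+1)/4$ and $N^2(n+1)/2$. For large $n$, this asymptotically
halves the bound $r_g\le2r_0$. The proof is in Section~\ref{sc:large}.
Section~\ref{sc:con} lists what remains open.

\medskip\noindent
{\bf Notation}\,
We write $\ii=\sqrt{-1}$, $\M^n$ for the space of $n$-by-$n$ Hermitian matrices,
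and $\bt$ for the Kronecker product. A matrix is {\it definite} if it is positive
or negative definite. Its numbers of positive and negative eigenvalues are denoted
by $\iota_+$ and $\iota_-$. A Hermitian tensor is always identified with its
Hermitian flattening matrix. Thus
\[
[u^1,\ldots,u^m]_\oh=u^1(u^1)^*\bt\cdots\bt u^m(u^m)^*,\qquad
\C^{[n_1,\ldots,n_m,n]}=\M^N\otimes\M^n .
\]
For labels $I\ne J$ in $[n_1]\times\cdots\times[n_m]$, let
$e_I:=e_{i_1}\bt\cdots\bt e_{i_m}$ and
\[
E_I:=e_Ie_I^T,\qquad X_{IJ}:=e_Ie_J^T+e_Je_I^T,\qquad
Y_{IJ}:=\ii(e_Ie_J^T-e_Je_I^T).
\]
Up to sign, these are the canonical basis tensors of $\C^{[n_1,\ldots,n_m]}$. We
write $I\sim J$ if $I$ and $J$ differ in exactly one entry. Each label has
$\Delta$ such neighbors. The {\it cp rank} is the usual tensor rank over $\C$.

\section{Basic properties and constructions}\label{sc:tools}

\subsection{Typical ranks}

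The sets $\cY_r$ are semialgebraic. Hence $r$ is typical exactly when
$\cY_r\setminus\cY_{r-1}$ has an interior point, and $r_g$ is the largest typical
rank. To prove $r_g\le r$, it suffices to prove $\hbrank(H)\le r$ for a dense set
of tensors $H$. Border rank is subadditive. Both ranks are invariant under
nonsingular congruences in each mode.

The Hermitian tensors are a real form of the space of all complex tensors of the
same dimension. The set $\cY_1$ consists of the real points of the cone of tensors
of cp rank at most $1$, and it is Zariski dense in that cone. So
\cite[Theorem~2]{BT15} and \cite[Theorem~1.1]{BBO18} give the following.

\begin{prop}[\cite{BBO18,BT15}]\label{pr:interval}
The typical Hermitian ranks are $r_0,r_0+1,\ldots,r_g$, and $r_0$ is the generic
cp rank of complex tensors of the same dimension.
\end{prop}

In $\C^{[n_1,\ldots,n_m,n]}$, the set $\cY_1$ has dimension $2n+2\Delta-1$.
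Therefore
\begin{equation}\label{eq:count}
r_0\ \ge\ \frac{N^2n^2}{2n+2\Delta-1}\ >\ \frac{N^2}{4}(2n-2\Delta+1).
\end{equation}
The ceiling of the middle term is the expected rank. We also use two classical
facts, for $n\ge2$. The generic cp rank of $\C^{2\times n\times n}$ is $n$. By
Strassen \cite{Str83} (see also \cite{Fri12}), that of $\C^{3\times n\times n}$ is
$\lceil3n/2\rceil$.

\subsection{Tuples of Hermitian matrices}

Let $\cJ^k_r$ be the set of tuples $(C_1,\ldots,C_k)$ of matrices in $\M^n$ that
can be written as
\[
C_l={\sum}_{i=1}^rc_{li}\,v_iv_i^*\quad(l=1,\ldots,k),\qquad
c_{li}\in\R,\ v_i\in\C^n .
\]
If one matrix of a pair is definite, the pair is simultaneously diagonalizable by
a congruence. It then lies in $\cJ^2_n$, with $v_1,\ldots,v_n$ a basis.

\begin{lemma}\label{lm:block}
Let $x,y\in\C^N$ and $S,C\in\M^n$. If $S$ is nonsingular and one of $S,C$ is
definite, then
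\[
xx^*\bt S+(xy^*+yx^*)\bt C+yy^*\bt CS^{-1}C
\]
has Hermitian rank at most $n$ in $\C^{[N,n]}$.
\end{lemma}
\begin{proof}
Write $S=\sum_i\lambda_iv_iv_i^*$ and $C=\sum_i\lambda_it_iv_iv_i^*$, for a basis
$v_1,\ldots,v_n$ and real numbers $\lambda_i\ne0$ and $t_i$. Then
$CS^{-1}C=\sum_i\lambda_it_i^2v_iv_i^*$, so the tensor equals
$\sum_i\lambda_i[x+t_iy,v_i]_\oh$.
\end{proof}

Without definiteness, one more term is generically enough. This is known for real
pencils \cite{tBK99} and for pairs of quadratic forms \cite{WJ21}. We include a
proof of the version we need.

\begin{lemma}\label{lm:pair}
The set $\cJ^2_{n+1}$ is dense in $(\M^n)^2$.
\end{lemma}
\begin{proof}
For a dense set of pairs $(A,B)$, the matrix $A$ is nonsingular and $A^{-1}B$ has
distinct eigenvalues. The spectrum is closed under conjugation. Let $x_z$ be an
eigenvector for the eigenvalue $z$. Then
\[
x_z^*Bx_w=w\,x_z^*Ax_w=\bar z\,x_z^*Ax_w .
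\]
After the congruence defined by this basis, $A_{zw}=B_{zw}=0$ for $w\ne\bar z$,
while $A_{z\bar z}\ne0$ and $B_{z\bar z}=\bar zA_{z\bar z}$. Each real eigenvalue
gives a $1$-by-$1$ direct summand, which takes one term. So we may assume that no
eigenvalue is real.

Choose distinct real numbers $t_0,\ldots,t_n$ and put
\[
p(t)={\prod}_z(t-z),\quad q(t)={\prod}_{i=0}^n(t-t_i),\quad
\lambda_i=\frac{p(t_i)}{q'(t_i)}\in\R,\quad (v_i)_z=\frac1{t_i-\bar z}.
\]
For $j=0,1$, the $(z,w)$ entry of $\sum_i\lambda_it_i^jv_iv_i^*$ is the sum of the
residues of
\[
\frac{t^jp(t)}{q(t)(t-\bar z)(t-w)}
\]
at $t_0,\ldots,t_n$. This function is $O(t^{-2})$ at infinity, so all its residues
add up to zero. If $w\ne\bar z$, it has no other pole and the entry is $0$. If
$w=\bar z$, the entry is $-\bar z^{\,j}p'(\bar z)/q(\bar z)$. By rescaling one
eigenvector in each conjugate pair, we can arrange that
$A_{z\bar z}=-p'(\bar z)/q(\bar z)$ for all $z$. Then
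$A=\sum_i\lambda_iv_iv_i^*$ and $B=\sum_i\lambda_it_iv_iv_i^*$.
\end{proof}

Thus an even number of matrices can be treated at a cost of about $n/2$ terms
each. The next lemma achieves the same cost for an odd number.

\begin{lemma}\label{lm:seven}
For $g=\lceil3n/2\rceil$, the set $\cJ^7_{2n+2+g}$ is dense in $(\M^n)^7$.
\end{lemma}
\begin{proof}
Consider the real polynomial map
\[
\Psi(y,v)={\sum}_{i=1}^gy_i\otimes v_iv_i^*\in\R^3\otimes\M^n,\qquad
y_i\in\R^3,\ v_i\in\C^n .
\]
Its image is the cone $\cJ^3_g$. In its complexification, $v_i$ and
$\overline{v_i}$ are independent variables. The complexified map is therefore
dominant, by Strassen's theorem. Hence $\Psi$ is a submersion on a dense set of
real points.

Let $(C_1,\ldots,C_7)$ be given. By Lemma~\ref{lm:pair}, after a small
perturbation,
\[
(C_1,\ldots,C_4)={\sum}_{i=1}^{2n+2}x_i\otimes v_iv_i^*,\qquad x_i\in\R^4 .
\]
Note that $g\le2n+2$. After perturbing $v_1,\ldots,v_g$, and $C_1,\ldots,C_4$ with
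them, there is $y$ such that $\Psi$ is a submersion at $(y,v)$. So $\Psi(y,v)$ is
an interior point of the cone $\cJ^3_g$. For large $s$ it follows that
\[
R:=(C_5,C_6,C_7)+s\Psi(y,v)\in\cJ^3_g .
\]
Put $y_i=0$ for $i>g$. Then
$(C_1,\ldots,C_7)=\sum_{i=1}^{2n+2}(x_i,-sy_i)\otimes v_iv_i^*+(0,R)$.
\end{proof}

\subsection{Tangent directions}

For a label $I$, let
\[
\cT_I:=\spn_\R\{X_{IJ},Y_{IJ}:J\sim I\}.
\]
Each $\tau\in\cT_I$ is uniquely of the form $e_Iz^*+ze_I^*$, where
$z=\sum_ke_{i_1}\bt\cdots\bt z_k\bt\cdots\bt e_{i_m}$ and $z_k\perp e_{i_k}$.
Define the rank-$1$ tensor
\begin{equation}\label{eq:P}
P_I(\tau):=[e_{i_1}+z_1,\ldots,e_{i_m}+z_m]_\oh
=E_I+\tau+O(\|\tau\|^2)\qquad(\tau\to0).
\end{equation}
Suppose $Z=\sum_{i=1}^r\tau_i\bt v_iv_i^*$ with $\tau_i\in\cT_I$, and let
$\Sigma=\sum_{i=1}^rv_iv_i^*$. For real $s$ with $|s|\to\infty$, we get
\begin{equation}\label{eq:tangent}
-s\,{\sum}_{i=1}^rP_I(-\tau_i/s)\bt v_iv_i^*=Z-sE_I\bt\Sigma+O(1/|s|).
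\end{equation}
Cancelling the divergent part takes at most $n$ further terms. When $\Sigma$ is
definite, these same $n$ terms can also produce two arbitrary matrices. This is the
main observation behind the upper bounds for $N\ge3$.

\begin{lemma}\label{lm:tangent}
Let $T_0,\ldots,T_k\in\cT_I$ and $(C_1,\ldots,C_k)\in\cl(\cJ^k_r)$, with $r\ge n$.
Then, for all $A,C_0\in\M^n$,
\[
\hbrank\Big(E_I\bt A+{\sum}_{l=0}^kT_l\bt C_l\Big)\le n+r .
\]
\end{lemma}
\begin{proof}
Since $\cl(\cY_{n+r})$ is closed, we may assume that
\[
Z:={\sum}_{l=1}^kT_l\bt C_l={\sum}_{i=1}^r\tau_i\bt v_iv_i^*,
\]
where $\tau_i\in\cT_I$ and the $v_i$ span $\C^n$. Then $\Sigma\succ0$, and
$S:=A+s\Sigma\succ0$ for large $s$. Diagonalizing $S^{-1/2}C_0S^{-1/2}$ gives
\[
S={\sum}_{j=1}^nw_jw_j^*,\quad C_0={\sum}_{j=1}^nt_jw_jw_j^*,\qquad
t_j=O(1/s),\quad\|w_j\|^2=O(s).
\]
By \eqref{eq:P},
\[
{\sum}_{j=1}^nP_I(t_jT_0)\bt w_jw_j^*=E_I\bt S+T_0\bt C_0+O(1/s).
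\]
Add this to \eqref{eq:tangent} and let $s\to\infty$.
\end{proof}

\section{Lower bounds from partial transposes}\label{sc:lower}

View $H\in\C^{[N,n]}$ as an $N$-by-$N$ array of $n$-by-$n$ blocks $H_{ij}$. Its
{\it partial transpose} $H^\Gamma$ has the blocks $(H^\Gamma)_{ij}=H_{ji}$. The
next bound is elementary. Positive and negative terms are also counted separately
in \cite[\S4]{BBO18}, for ternary quartics, and partial transposes are used for
signed mixtures of two qubits in \cite{STV98}.

\begin{lemma}\label{lm:inertia}
For each $H\in\C^{[N,n]}$, we have $\hbrank(H)\ge\iota_+(H)+\iota_-(H^\Gamma)$.
\end{lemma}
\begin{proof}
If $H=\sum_i\lambda_i[u_i,v_i]_\oh$, then
$H^\Gamma=\sum_i\lambda_i[\overline{u_i},v_i]_\oh$. Both are combinations of
positive semidefinite rank-$1$ matrices. So at least $\iota_+(H)$ of the
$\lambda_i$ are positive, and at least $\iota_-(H^\Gamma)$ are negative. The bound
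passes to limits because $\iota_+$ and $\iota_-$ are lower semicontinuous.
\end{proof}

\begin{prop}\label{pr:lower}
The following hold for $N,n\ge2$.
\begin{enumerate}
\item[(i)] Some $H\succ0$ in $\C^{[N,n]}$ has $\hbrank(H)\ge(2N-1)n-N+1$.
\item[(ii)] If $n$ is even, some $H\in\C^{[2,n]}$ has $\hbrank(H)\ge3n$.
\item[(iii)] If $n+1$ is a square, some $H\in\C^{[3,n]}$ has $\hbrank(H)\ge5n-1$.
\end{enumerate}
\end{prop}
\begin{proof}
In each case we apply Lemma~\ref{lm:inertia}.

(i) Johnston \cite[Theorem~2]{Joh13} proved that there is $\rho\succeq0$ with
$\iota_-(\rho^\Gamma)=(N-1)(n-1)$; the case $N=2$ is in \cite{CD12}. Take
$H=\rho+\epsilon I_{Nn}$ with small $\epsilon>0$.

(ii) Consider
\[
H_0=\begin{pmatrix}1&0&0&0\\0&-1&2&0\\0&2&-1&0\\0&0&0&1\end{pmatrix},\qquad
H_0^\Gamma=\begin{pmatrix}1&0&0&2\\0&-1&0&0\\0&0&-1&0\\2&0&0&1\end{pmatrix}.
\]
Their eigenvalues are $1,1,1,-3$ and $-1,-1,-1,3$, respectively. So
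$H=H_0\bt I_{n/2}$, as a tensor in $\C^{[2,n]}$, has
$\iota_+(H)=\iota_-(H^\Gamma)=3n/2$.

(iii) Write $n=s^2-1$ with $s\ge2$. Let $W_\mu$ be the irreducible unitary
representation of $U(3)$ with highest weight $\mu$, and take $\lambda=(s-1,1,0)$.
By Weyl's dimension formula,
\[
\dim W_\lambda=n,\qquad\dim W_{\lambda+e_3}=\binom s2,\qquad
\dim W_{\lambda-e_2}=\binom{s+1}2 .
\]
Let $F_{ij}$ be the matrix of $e_ie_j^T\in\mathfrak{gl}_3$ in an orthonormal basis
of $W_\lambda$. Then
\[
F_{ij}^*=F_{ji},\qquad{\sum}_kF_{kk}=sI_n,\qquad
F_{kj}F_{ik}=F_{ik}F_{kj}+\delta_{ij}F_{kk}-F_{ij}.
\]
Define $\Omega\in\C^{[3,n]}$ by the blocks $\Omega_{ij}=F_{ji}$, and let
$\Lambda=\Omega^\Gamma$. Summing the last relation over $k$ gives
\begin{equation}\label{eq:square}
(\Omega^2)^\Gamma=\Lambda^2-3\Lambda+sI_{3n}.
\end{equation}

The spectra of $\Omega$ and $\Lambda$ are classical, and we recall how to compute
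them. By Pieri's rule, $\C^3\otimes W_\lambda$ is the direct sum of the
$W_{\lambda+e_i}$, and $(\C^3)^*\otimes W_\lambda$ is the direct sum of the
$W_{\lambda-e_i}$, where nondominant weights are omitted. The quadratic Casimir
element acts on $W_\mu$ by $c(\mu)=\sum_i\mu_i(\mu_i+4-2i)$. It acts on the two
tensor products by $(3+c(\lambda))I_{3n}+2\Omega$ and
$(3+c(\lambda))I_{3n}-2\Lambda$, respectively. Hence $\Omega$ acts on
$W_{\lambda+e_i}$ by $\lambda_i+1-i$, and $\Lambda$ acts on $W_{\lambda-e_i}$ by
$\lambda_i+3-i$. So all eigenvalues of $\Omega$ lie in $\{s-1,0\}$, except for
$\binom s2$ of them. All eigenvalues of $\Lambda$ lie in $\{s+1,0\}$, except for
$\binom{s+1}2$ of them.

Now let
\[
H=-\Omega^2+(s-2)\Omega+(s-\tfrac12)I_{3n}.
\]
By \eqref{eq:square}, $H^\Gamma=-\Lambda^2+(s+1)\Lambda-\frac12I_{3n}$. The
eigenvalues $s-1$ and $0$ of $\Omega$ give the eigenvalues $\frac12$ and
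$s-\frac12$ of $H$. The eigenvalues $s+1$ and $0$ of $\Lambda$ both give the
eigenvalue $-\frac12$ of $H^\Gamma$. Therefore
\[
\iota_+(H)+\iota_-(H^\Gamma)\ge6n-\binom s2-\binom{s+1}2=5n-1 .\qedhere
\]
\end{proof}

The dimensions in (ii) and (iii) also occur as exceptional cases in the work of
Kiem, Kye and Lee \cite{KKL11} on product vectors and their partial conjugates.
Their work suggested where to look for these examples.

\section{The spaces $\C^{[2,n]}$ and $\C^{[3,n]}$}\label{sc:23}

A tensor $H\in\C^{[N,n]}$ has a unique expression
\begin{equation}\label{eq:coords}
H={\sum}_jE_j\bt A_j+{\sum}_{j<k}\big(X_{jk}\bt C_{jk}+Y_{jk}\bt D_{jk}\big)
\end{equation}
with $A_j,C_{jk},D_{jk}\in\M^n$. Two observations are used for both spaces.

\begin{itemize}
\item[(A)] The congruence by $\diag(1,\ldots,1,e^{\ii\theta})$ in the first mode
changes $D_{1N}$ to $\cos\theta\,D_{1N}-\sin\theta\,C_{1N}$. If $n$ is odd, the
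determinant of this matrix has opposite values at $\theta=0$ and $\theta=\pi$. So
for odd $n$ we may assume that $D_{1N}$ is singular.
\item[(B)] Let $\Sigma\succeq0$ have kernel $K$, with $\dim K\le1$. Say that
$M\in\M^n$ is {\it definite on $K$} if $w^*Mw\ne0$ for all $0\ne w\in K$; this is
automatic if $K=0$. In that case, by Schur complements, $M+s\Sigma$ is definite
whenever $s$ has a suitable sign and $|s|$ is large.
\end{itemize}

\subsection{The space $\C^{[2,n]}$}

\begin{lemma}\label{lm:two}
Let $H\in\C^{[2,n]}$. Let $K\subseteq\ker D_{12}$ be a subspace with $\dim K\le1$,
on which $A_1$ is definite. Then $\hrank(H)\le3n-\dim K$.
\end{lemma}
\begin{proof}
Write $C=C_{12}$ and $D=D_{12}$, and let $\Pi$ be the orthogonal projector onto
$K^\perp$. By (B), there is $s\ne0$ such that $S:=A_1+s\Pi$ is definite. Then
\begin{align*}
H={}&\big(E_1\bt S+X_{12}\bt C+E_2\bt CS^{-1}C\big)\\
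&+\big(E_1\bt(-s\Pi)+Y_{12}\bt D-E_2\bt s^{-1}D^2\big)\\
&+E_2\bt\big(A_2-CS^{-1}C+s^{-1}D^2\big).
\end{align*}
The first line has Hermitian rank at most $n$, by Lemma~\ref{lm:block}. Since
$D=\Pi D\Pi$, the same lemma applies to the second line on the space $K^\perp$,
with $x=e_1$ and $y=-\ii e_2$. It gives $n-\dim K$ terms. The third line takes at
most $n$ terms, by the spectral theorem.
\end{proof}

\begin{theorem}\label{th:two}
For $n\ge2$, the typical Hermitian ranks of $\C^{[2,n]}$ are exactly
$2n,2n+1,\ldots,r_g$, where
\[
r_g=\begin{cases}3n&\text{if $n$ is even},\\3n-1&\text{if $n$ is odd}.\end{cases}
\]
Moreover, $\hrank(H)\le3n$ for every $H\in\C^{[2,n]}$.
\end{theorem}
\begin{proof}
The last statement is Lemma~\ref{lm:two} with $K=0$. If $n$ is odd, (A) gives a
line $K\subseteq\ker D_{12}$. An arbitrarily small change of $A_1$ makes it
definite on $K$, so $\hbrank(H)\le3n-1$. Parts (i) and (ii) of
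Proposition~\ref{pr:lower} give the matching lower bounds for $r_g$.

A nonsingular $H$ has Hermitian rank at least $2n$, so $r_0\ge2n$. A generic
complex $2\times2\times n\times n$ tensor consists of two generic
$2\times n\times n$ slices, so its cp rank is at most $2n$. The conclusion follows
from Proposition~\ref{pr:interval}.
\end{proof}

The expected rank of $\C^{[2,n]}$ is $2n$. No lower bound for the cp border rank
can exceed $2n$ on this space, and this includes all flattening bounds of
\cite{NY20}. For even $n$, Lemma~\ref{lm:inertia} improves on them by the factor
$3/2$ on an open set, where it reaches the maximum Hermitian rank. We also get an
extension of the five-term bound of \cite{STV98} to all $n$, for states of full
rank.

\begin{corollary}
If $H\in\C^{[2,n]}$ is a positive definite matrix, then $\hrank(H)\le3n-1$.
Equality holds on a nonempty open set of such matrices.
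\end{corollary}
\begin{proof}
For real $t$, the congruence by
$\left(\begin{smallmatrix}1&0\\\ii t&1\end{smallmatrix}\right)$ in the first mode
fixes $A_1\succ0$ and changes $D_{12}$ to $D_{12}-tA_1$. This matrix is singular
for some real $t$. Apply Lemma~\ref{lm:two} and Proposition~\ref{pr:lower}(i).
\end{proof}

\subsection{The space $\C^{[3,n]}$}

\begin{lemma}\label{lm:three}
Every $H\in\C^{[3,n]}$ has $\hbrank(H)\le5n$. If $n$ is odd, then
$\hbrank(H)\le5n-1$.
\end{lemma}
\begin{proof}
If $n$ is even, let $K=0$. If $n$ is odd, use (A) and let $K$ be a line in
$\ker D_{13}$. Let $\Pi$ be the orthogonal projector onto $K^\perp$, and put
$r=n-\dim K$. We prove that $\hbrank(H)\le4n+r$. By a small perturbation that
fixes $D_{13}$, we may assume that $A_1$ is nonsingular and that $C_{13}$ is
definite on $K$.

\smallskip
{\it Step 1.} By (B), choose $c\ne0$ such that $\Theta:=C_{13}+c\Pi$ is definite.
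Choose a real $b$ so large that $C_{12}-b\Theta$ is definite, and put
$f=be_2+e_3$. By Lemma~\ref{lm:block}, the tensor
\[
G_1:=E_1\bt A_1+(bX_{12}+X_{13})\bt\Theta+ff^T\bt\Theta A_1^{-1}\Theta
\]
has Hermitian rank at most $n$. Use primes for the coefficients \eqref{eq:coords}
of $H':=H-G_1$. Then $A_1'=0$, $C_{13}'=-c\Pi$, the matrix $C_{12}'$ is definite,
and $D_{jk}'=D_{jk}$ for all $j<k$. It suffices to show that
$\hbrank(H')\le3n+r$. For this, we may perturb $A_3'$ so that it is definite on
$K$.

\smallskip
{\it Step 2.} Both $C_{13}'$ and $D_{13}$ vanish on $K$, and $C_{13}'$ is a
nonzero scalar on $K^\perp$. Hence
\[
Z:=X_{13}\bt C_{13}'+Y_{13}\bt D_{13}={\sum}_{i=1}^r\tau_i\bt v_iv_i^*,
\]
where $\tau_i\in\cT_3$ and $v_1,\ldots,v_r$ is an orthonormal basis of $K^\perp$.
By \eqref{eq:tangent}, there are tensors of Hermitian rank at most $r$ of the form
\[
G_2(s)=Z-sE_3\bt\Pi+O(1/|s|).
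\]
By (B), $S:=A_3'+s\Pi$ is definite when $s$ has a suitable sign and $|s|$ is
large. By Lemma~\ref{lm:block} with $x=e_3$ and $y=\ii e_2$, the tensor
\[
G_3(s):=E_3\bt S+Y_{23}\bt D_{23}+E_2\bt D_{23}S^{-1}D_{23}
\]
has Hermitian rank at most $n$.

\smallskip
{\it Step 3.} Let
\[
G_4(s):=E_2\bt(A_2'-D_{23}S^{-1}D_{23})+X_{23}\bt C_{23}'
+X_{12}\bt C_{12}'+Y_{12}\bt D_{12}.
\]
The matrices $X_{23},X_{12},Y_{12}$ lie in $\cT_2$. Also,
$(C_{12}',D_{12})\in\cJ^2_n$, because $C_{12}'$ is definite. So
Lemma~\ref{lm:tangent} gives $\hbrank(G_4(s))\le2n$ for each such $s$. Finally,
\[
G_2(s)+G_3(s)+G_4(s)=H'+O(1/|s|).
\]
Letting $|s|\to\infty$, we get $\hbrank(H')\le r+n+2n$.
\end{proof}

\begin{theorem}\label{th:three}
For $\C^{[3,n]}$ with $n\ge2$, we have
\[
\frac{9n}2-7<r_0\le\Big\lceil\frac{9n}2\Big\rceil,\qquad
5n-2\le r_g\le2\Big\lfloor\frac{5n}2\Big\rfloor .
\]
If $n+1$ is a square, then $r_g\ge5n-1$. If $n+1$ is an even square, then
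$r_g=5n-1$.
\end{theorem}
\begin{proof}
The statements about $r_g$ follow from Proposition~\ref{pr:lower} and
Lemma~\ref{lm:three}. The lower bound for $r_0$ follows from \eqref{eq:count}. For
the upper bound, view a generic complex $3\times3\times n\times n$ tensor as a
$3$-by-$3$ array of matrices. Its first row has cp rank $\lceil3n/2\rceil$. What
remains of each column has cp rank $n$. So $r_0\le\lceil3n/2\rceil+3n$, by
Proposition~\ref{pr:interval}.
\end{proof}

\begin{example}
The generic cp rank of $(\C^3)^{\otimes4}$ is $9$ \cite[Theorem~5.2]{AOP09}.
Together with Theorems~\ref{th:two} and \ref{th:three}, this gives the following
complete lists.
\[
\begin{array}{c|cccc}
\text{space}&\C^{[2,2]}&\C^{[2,3]}&\C^{[2,4]}&\C^{[3,3]}\\ \hline
\text{expected rank}&4&6&8&9\\
\text{typical ranks}&4,5,6&6,7,8&8,\ldots,12&9,\ldots,14
\end{array}
\]
\end{example}

\section{The remaining formats}\label{sc:large}

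This section treats $\C^{[n_1,\ldots,n_m,n]}$ with $N\ge4$. For a real subspace
$L$ of $V:=\C^{[n_1,\ldots,n_m]}$, define
\[
\beta(L):=\max\{\hbrank(H):H\in L\otimes\M^n\}.
\]
Then $\beta(V)=r_g$ and $\beta(L+L')\le\beta(L)+\beta(L')$. We build up $V$ at a
cost of at most $(n+1)/2$ per dimension. Cutting a tensor into pencils is a
classical way to bound its rank \cite{AS79}. The difficulty here is that no plane
in $V$ consists of tensors of rank at most $1$. So we start with subspaces given
by Lemma~\ref{lm:tangent}, and then use pencils modulo the part already built.

Call a $2$-dimensional subspace $U\subseteq V$ {\it admissible over $L$} if each
element of $U$ is a limit of sums $P+Q$, with $\hrank(P)\le1$ and $Q\in L$.

\begin{lemma}\label{lm:step}
If $U$ is admissible over $L$, then $\beta(L+U)\le\beta(L)+n+1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:pair}, the sums $\sum_{i=0}^n\tau_i\bt v_iv_i^*$ with
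$\tau_i\in U$ are dense in $U\otimes\M^n$. Approximate each $\tau_i$ by a sum
$P_i+Q_i$ as above. This shows that $(L+U)\otimes\M^n$ lies in the closure of
$\cY_{n+1}+L\otimes\M^n$.
\end{proof}

\begin{lemma}\label{lm:adm}
Suppose $E_I\in L$. Then every plane in $\cT_I$ is admissible over $L$. So is
$\spn\{X_{IJ},E_J\}$, for each $J\sim I$.
\end{lemma}
\begin{proof}
For $\tau\in\cT_I$, \eqref{eq:P} gives $sP_I(\tau/s)-sE_I\to\tau$ as
$s\to\infty$. For real $x,y$ with $y\ne0$,
\[
xX_{IJ}+yE_J=y^{-1}(xe_I+ye_J)(xe_I+ye_J)^T-(x^2/y)E_I .
\]
The first term has Hermitian rank $1$, because $I\sim J$. The case $y=0$ is a
limit of these.
\end{proof}

\begin{theorem}\label{th:large}
Let $n_1,\ldots,n_m,n\ge2$ and $N\ge4$. Then, for $\C^{[n_1,\ldots,n_m,n]}$,
\[
\frac{N^2}4(2n-2\Delta+1)<r_0\le r_g\le\frac{N^2}2(n+1)-1 .
\]
In particular, for every $n$ there are at most $N^2(2\Delta+1)/4$ typical
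Hermitian ranks.
\end{theorem}
\begin{proof}
By \eqref{eq:count}, only the upper bound needs a proof. We construct an
increasing chain of subspaces $L$, ending at $V$, each of which satisfies
\begin{equation}\label{eq:inv}
\beta(L)\le\frac{n+1}2\dim L-1 .
\end{equation}
By Lemma~\ref{lm:step}, this property is kept when we add an admissible plane that
meets $L$ only in $0$.

List all labels in an order $I_1\sim I_2\sim\cdots\sim I_N$. Such an order exists
by induction on $m$: for successive values of the last entry, run through an order
of the other entries alternately forwards and backwards. Let
$M=2\lfloor N/2\rfloor$. We have $\Delta\ge2$, and $\Delta\ge4$ if $N$ is odd. So
$I_1$ has a neighbor $J$ in $\{I_3,\ldots,I_M\}$.

\smallskip
{\it Step 1.} Start with
\[
L=\spn\{E_{I_1},\,Y_{I_1I_2},\,X_{I_1J},\,Y_{I_1J}\}.
\]
Lemma~\ref{lm:tangent} with $k=2$ and Lemma~\ref{lm:pair} give $\beta(L)\le2n+1$.
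This is \eqref{eq:inv}.

\smallskip
{\it Step 2.} If $N$ is odd, choose four neighbors $J_1,\ldots,J_4$ of $I_N$. Let
$L'$ be spanned by $E_{I_N}$ and the eight tensors $X_{I_NJ_l},Y_{I_NJ_l}$.
Lemma~\ref{lm:tangent} with $k=7$ and Lemma~\ref{lm:seven} give
\[
\beta(L')\le3n+2+\lceil3n/2\rceil\le9(n+1)/2 .
\]
The label $I_N$ does not occur in Step~1, so $L\cap L'=0$. Replace $L$ by $L+L'$.
Then \eqref{eq:inv} still holds.

\smallskip
{\it Step 3.} Add the planes
\[
\spn\{X_{I_{j-1}I_j},E_{I_j}\},\qquad j=2,3,\ldots,M,
\]
in this order. Now $L$ contains every $E_I$. Next add the planes
\[
\spn\{Y_{I_{j-1}I_j},Y_{I_jI_{j+1}}\}\subseteq\cT_{I_j},\qquad j=3,5,\ldots,M-1 .
\]
At this point, for each pair $I\sim I'$, either both of $X_{II'},Y_{II'}$ have
been used or neither has. For each unused pair, add
$\spn\{X_{II'},Y_{II'}\}\subseteq\cT_I$. Every plane in this step is admissible by
Lemma~\ref{lm:adm}, and is spanned by two new canonical basis tensors. So
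\eqref{eq:inv} is kept.

\smallskip
{\it Step 4.} Let $V_d\subseteq V$ consist of the tensors whose $(I,I')$ entry is
zero whenever $I$ and $I'$ differ in more than $d$ places. We have reached
$L=V_1$, and $V_m=V$. It remains to pass from $V_{d-1}$ to $V_d$, for $d\ge2$.

The products $Z_1\bt\cdots\bt Z_m$, where each $Z_k\in\M^{n_k}$ is one of
$E_i,X_{ij},Y_{ij}$ with $i<j$, form a basis of $V$. Those with at most $d$
off-diagonal factors form a basis of $V_d$. Pair up the products with exactly $d$
off-diagonal factors, by exchanging $X_{ij}$ and $Y_{ij}$ in the first such
factor. Each pair spans a plane. Every element of this plane is a Kronecker product
of $m-d$ factors $E_i$ and $d$ factors of the form $ce_ie_j^T+\bar ce_je_i^T$. Add
$E_i+|c|^2E_j$ to each factor of the second kind. The resulting product has
Hermitian rank $1$, and it differs from the original one by an element of
$V_{d-1}$. So all these planes are admissible over $V_{d-1}$, and adding them one
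at a time gives $V_d$.

\smallskip
Thus \eqref{eq:inv} holds for $L=V$, whose dimension is $N^2$.
\end{proof}

Theorems~\ref{th:two}, \ref{th:three} and \ref{th:large}, with
Proposition~\ref{pr:interval}, give the following classification.

\begin{corollary}
Fix $m\ge1$ and $n_1,\ldots,n_m\ge2$. Then \eqref{eq:main} holds for
$\C^{[n_1,\ldots,n_m,n]}$ as $n\to\infty$. The number of typical Hermitian ranks
is $n+O(1)$ if $N=2$, is $n/2+O(1)$ if $N=3$, and is bounded if $N\ge4$.
\end{corollary}

\begin{example}
For three modes, every typical rank of $\C^{[2,2,n]}$ lies between $8n-11$ and
$8n+7$. The typical rank need not be unique when $N\ge4$. Indeed, the generic cp
rank of $(\C^4)^{\otimes4}$ is $20$ \cite[Theorem~5.2]{AOP09}. So $\C^{[4,4]}$ has
$r_0=20$, while $r_g\ge25$ by Proposition~\ref{pr:lower}(i).
\end{example}

\section{Conclusions and future work}\label{sc:con}

We have answered Problem~7.1 of \cite{NY20} completely for $\C^{[2,n]}$ and
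$\C^{[3,3]}$. For every family of formats in which one dimension grows and the
others are fixed, we have found both ends of the range of typical ranks up to an
additive constant. That constant depends on the fixed dimensions, so the bounds
are not asymptotically sharp when all dimensions grow at the same rate.

For $\C^{[3,n]}$, Theorem~\ref{th:three} leaves at most three possible values of
$r_g$. The value $5n-2$ occurs for $n=2$, and the value $5n-1$ occurs for
$n=3,15,35,\ldots$

\begin{problem}
Is the generic Hermitian rank of $\C^{[3,n]}$ equal to $5n-1$ when $n+1$ is a
square, and to $5n-2$ otherwise?
\end{problem}

The maximum Hermitian rank of $\C^{[2,n]}$ is $3n$ for even $n$. For odd $n$, we
have only shown that it is $3n-1$ or $3n$.

\begin{problem}
For odd $n$, is there a tensor of Hermitian rank $3n$ in $\C^{[2,n]}$?
\end{problem}

\begin{problem}
For fixed $n_1,\ldots,n_m$ with $N\ge4$, is the typical Hermitian rank of
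$\C^{[n_1,\ldots,n_m,n]}$ unique for all large $n$?
\end{problem}

\end{document}
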